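# Fixing by Forking: Optimal Byzantine ML without a Server, for Any Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

With a trusted server, Byzantine machine learning (ML) tolerates any minority of faulty workers. Without a server or cryptography, workers keep a shared model through some form of agreement, which is impossible once a third of them are faulty.

We show that learning does not inherit this limit. For any number $f<n/2$ of faulty workers out of $n$, every algorithm with a deterministic server can be run peer-to-peer while multiplying each worker's gradient computations by at most $k=1+\lfloor f/(n-2f)\rfloor$. The factor is $2$ for $n/3\le f<2n/5$. Our tool is a list version of Byzantine broadcast. Each honest worker keeps at most $k$ ledgers, and one ledger is common to all honest workers and records all their messages, however many are sent. The protocol is deterministic, runs in polynomial time and needs no setup. Combined with nearest neighbor mixing, it gives every honest worker a model with order-optimal error under heterogeneity.

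## 1 Introduction

Byzantine ML asks $n$ workers to train a model although $f$ of them, of unknown identity, behave arbitrarily. Allouah et al. [1] attained the optimal order of error for heterogeneous data. Their method, distributed gradient descent (D-GD) with *nearest neighbor mixing* (NNM), is deterministic and works for every $f<n/2$. It depends on one machine that cannot fail: the server.

Removing that machine appears to cost resilience. Workers who share a trajectory must evaluate their gradients at nearly the same point. Without cryptography, neither exact nor approximate agreement is possible once $f\ge n/3$ [2, 3]. One can instead let $f+1$ workers each serve a separate run and test the results. But this multiplies everybody's work by $f+1$, which cancels the gain from distributing it.

**Main result.** We show that the server can be removed, with no loss of resilience, at the price of a factor

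$$k:=1+\Big\lfloor \frac{f}{n-2f}\Big\rfloor=\Big\lfloor \frac{n-f}{n-2f}\Big\rfloor \tag{1}$$

in gradient computations. This factor depends only on $f/n$, and not on the size of the system or the length of training. The simulation is exact, so it applies to any aggregation rule and to stochastic gradients.

| Method | Tolerates | Gradients per worker per step | Extra assumption |
|---|---|---|---|
| D-GD with NNM [1] | $f<n/2$ | $1$ | trusted server |
| Classical broadcast [2, 4] | $f<n/3$ | $1$ | none |
| Authenticated broadcast [5] | $f<n/2$ | $1$ | signatures, key setup |
| Separate runs | $f<n/2$ | $f+1$ | none |
| **This paper** | $f<n/2$ | $k$ | none |

**Technical contributions.** We introduce *list broadcast*. Each worker runs $k$ copies of itself, each copy keeps a ledger, and one ledger must be shared by all honest workers. For a single message this is easy, since a worker can keep both "the value I received" and "nothing". Doing so for every message makes the list grow exponentially. We prove that $k$ ledgers suffice forever (Theorem 2).

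The proof has three steps. First, $k$ copies can guess the answers to arbitrarily many questions of a special form, with one copy always right. Second, relaying a message over a highly connected graph produces questions of this form, and their answers act as a transferable signature. Third, such signatures give broadcast among the copies that guessed right.

**Scope.** The resource we save is gradient computation. Communication grows by a large polynomial in $n$, and the network is assumed synchronous. We report no experiments.

**Paper outline.** Section 2 gives the model and related work. Section 3 reduces serverless learning to list broadcast, and Section 4 constructs it. Section 5 treats stochastic gradients and round complexity. All proofs are in the appendix.

## 2 Background & Related Work

We consider $n$ workers and an integer $1\le f<n/2$, with $k$ as in (1). An unknown set $\mathcal B$ of at most $f$ workers is Byzantine, and the others form the honest set $\mathcal H$. In statements about losses we take $|\mathcal B|=f$, as in [1].

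Workers communicate in synchronous rounds over pairwise channels. A receiver knows who sent a message but cannot prove it to others. "To all" includes oneself, and malformed or oversized messages count as missing. Byzantine workers are computationally unbounded and see everything except future mini-batches. Real vectors are transmitted exactly.

**Objective without a server.** Worker $i$ has an $L$-smooth loss $\mathcal L_i:\mathbb R^d\to\mathbb R$. We write $\mathcal L_{\mathcal H}$ for the average honest loss and $\mathcal L^*>-\infty$ for its infimum.

**Definition 1.** A serverless algorithm is *$(f,\varepsilon)$-Byzantine resilient* if, in every execution, each honest worker $i$ outputs $\hat\theta_i$ with $\|\nabla\mathcal L_{\mathcal H}(\hat\theta_i)\|^2\le\varepsilon$.

**Assumption 1 (Bounded heterogeneity).** For all $\theta$,
$$\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|^2\le G^2 .$$

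**Robust aggregation.** Following [1], a rule $F$ is *$(f,\kappa)$-robust* if, for all $x_1,\dots,x_n$ and every set $S$ of $n-f$ indices with mean $\bar x_S$,
$$\|F(x_1,\dots,x_n)-\bar x_S\|^2\le\frac{\kappa}{|S|}\sum_{i\in S}\|x_i-\bar x_S\|^2 .$$
We call $F$ *$\Delta$-accurate* if its output is within $\Delta$ of $\nabla\mathcal L_{\mathcal H}(\theta)$ whenever the honest inputs are the gradients at a common point $\theta$. Under Assumption 1, an $(f,\kappa)$-robust rule is $\sqrt\kappa\,G$-accurate.

**Proposition 1 ([1]).** *The rule $\mathrm{Krum}\circ\mathrm{NNM}$ is $(f,\kappa)$-robust with $\kappa=56f/(n-2f)$. Conversely, resilience for all losses satisfying Assumption 1 requires $\varepsilon\ge\frac14\frac{f}{n-2f}G^2$.*

The first claim combines two results of [1]: their version of Krum has coefficient $6(n-f)/(n-2f)$, and NNM turns a coefficient $\kappa$ into $8f(\kappa+1)/(n-f)$. Their lower bound compares two indistinguishable executions. Worker $f+1$ is honest in both, so the bound applies to Definition 1.

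**Serverless learning.** El-Mhamdi et al. [6] also require the final models to be close to each other. They prove this task equivalent to averaging agreement, and solve it asynchronously up to its optimal threshold $f<n/3$. Definition 1 asks only that every model be good. Peer-to-peer nearest neighbor averaging [7] and recent vector agreement protocols [8] also stay below one third. Work that allows more faults uses random sampling of peers, with probabilistic guarantees [9], or signatures and publicly available data [10].

**Broadcast beyond one third.** Known protocols use signatures [5], pseudosignatures prepared with a broadcast channel [11, 12], or partial broadcast channels [13]. Others allow the adversary to force an abort [14]. Set agreement [15] limits the number of different decisions in one instance. Fork consistency [16] limits what diverging clients can observe, but does not promise a common history that keeps growing. We know of no earlier deterministic protocol without setup that maintains such a history in a constant-size list for $f\ge n/3$.

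**Borrowed ideas.** Our top layer is the Dolev–Strong protocol [5], run with signatures that weaken at each transfer, as in [11, 12, 13]. Deleting an edge after each failed attempt is dispute control [17]. Our search for a highly connected subgraph is the standard separator decomposition [18]. The weight in Lemma 1 is in the spirit of Berlekamp's analysis of questions with lies [19].

## 3 Serverless Robust Gradient Descent

### 3.1 Description of the Simulation

A *server algorithm* $\mathcal A$ runs for $T$ steps. In step $t$ the server sends a query $q_t$ to all workers and collects their replies. The queries and the final output are deterministic functions of the replies so far. An honest worker may keep a state and use fresh randomness.

In *robust D-GD* [1], the query is $\theta_{t-1}$ and the replies are gradients. The server aggregates them into $R_t$ using $F$ and sets $\theta_t=\theta_{t-1}-R_t/L$. It outputs the $\theta_{t-1}$ with the smallest $\|R_t\|$.

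We replace the server by the following primitive.

**Definition 2 ($k$-list broadcast).** The protocol runs in epochs of fixed length. In each epoch every worker has an input, which may depend on all it has seen. Every worker starts with $k$ *copies* and may permanently retire some. At the end of an epoch, each live copy appends to its *ledger* one entry per worker. We require that the execution up to the end of epoch $t$ determine a ledger $\Lambda_t$, extending $\Lambda_{t-1}$, such that:

1. every honest worker has a live copy whose ledger is $\Lambda_t$;
2. in $\Lambda_t$, the entries of honest workers are their inputs.

Workers are not told which ledger is $\Lambda_t$. They therefore train on all their ledgers and choose among the results at the end.

> **Algorithm 1: Serverless version of $\mathcal A$**
>
> Each copy runs its own instance of the server.
>
> *Training.* For $t=1,\dots,T$, every worker does the following.
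> 1. Collect the distinct query histories $(q_1,\dots,q_t)$ of its live copies.
> 2. Compute one reply per history, starting from the state stored for $(q_1,\dots,q_{t-1})$.
> 3. Input the list of pairs (history, reply) to an epoch of list broadcast.
> 4. For each live copy and each $j$, give that copy's server the first reply in $j$'s entry that is attached to the copy's own history. If there is none, give a default value.
>
> *Selection.* The outputs of a worker's live copies are its *candidates*.
>
> 5. Send these candidates, at most $k$, to all.
> 6. For each candidate received from at least $n-2f$ workers, send the local gradient at that point to all.
> 7. For each candidate received from at least $n-f$ workers, apply $F$ to the gradients received, with zero for missing ones. Output a candidate whose aggregate has the smallest norm.

### 3.2 Analysis of the Simulation

**Theorem 1.** *Run Algorithm 1 with a $k$-list broadcast.*

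*(a) Each honest worker computes at most $k$ replies per step. Some candidate $\hat\theta$ is held by all honest workers and is the output of an execution of $\mathcal A$ with a trusted server and the same honest workers.*

*(b) If $F$ is $\Delta$-accurate, every honest output satisfies*
$$\|\nabla\mathcal L_{\mathcal H}(\hat\theta_i)\|\le\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|+2\Delta .$$
*Selection costs each worker at most $k(2k+1)$ gradients, and there are fewer than $k(k+1)$ distinct honest outputs.*

The other candidates may have been crafted by the adversary. Part (b) holds regardless, because the guarantee on $F$ holds at every point.

## 4 Fixing by Forking

### 4.1 Description of List Broadcast

The protocol has three layers. Only the first one forks.

**Guessing.** A *question* is a pair of disjoint sets $P_0,P_1\subseteq[n]$ with
$$|P_0|+|P_1|\ge n-f .$$
It comes with a *true answer* $b\in\{0,1\}$, unknown to the worker, such that $P_b\subseteq\mathcal B$. Informally, two groups contradict each other and one of them is entirely Byzantine. If $f<n/3$, the true answer points to the smaller group. Otherwise the worker may have to try both.

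The live copies of a worker that have given the same answers so far form a *class*. Each class has a *blacklist* $X$, initially empty. Put
$$w(X):=\frac{n-f-|X|}{n-2f}.$$
Given a question, call the answer $b$ *feasible* for a class if $|X\cup P_b|\le f$.

- If no answer is feasible, the class is retired.
- If one answer is feasible, the whole class gives it.
- If both are, $\lfloor w(X\cup P_0)\rfloor$ copies answer $0$ and the others answer $1$.

A copy that answers $b$ adds $P_b$ to its blacklist. A live copy of an honest worker is *faithful* if all its answers so far are true.

**Sealing.** This layer lets an *issuer* vouch for a message $m$. Every copy ends up assigning each message a *grade* between $0$ and $M:=nk+1$.

Call a graph $\Gamma$ on a vertex set $C\subseteq[n]$ *sturdy* if $|C|\ge n-f$ and $\Gamma$ remains connected after deleting any $f$ or fewer vertices. A *label* is a pair $\lambda=(m,\Gamma)$ with $\Gamma$ sturdy. The members of $C$ repeat the label until a neighbor falls silent, and the grade measures how long this lasts.

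> **Algorithm 2: Sealing a message $m$**
>
> The issuer's *trust graph* starts as the complete graph on $[n]$. Perform $n^2$ attempts, each as follows.
> 1. *Propose.* The issuer picks a sturdy subgraph $\Gamma$ of its trust graph and sends $(m,\Gamma)$ to all.
> 2. *Relay*, for $M(n+2)$ rounds. A worker that received a label $\lambda$ from the issuer, and is a vertex of its graph, sends $\lambda$ to all in round $1$. It does so in round $s+1$ exactly when, in round $s$, it sent $\lambda$ and received $\lambda$ from all its neighbors in that graph.
> 3. *Repair.* A worker that stopped tells the issuer a neighbor whose silence stopped it. If the issuer missed a message of its relay, it takes a member $u$ missed in the earliest such round. It deletes from its trust graph the edge between $u$ and the $\Gamma$-neighbor named by $u$, or an arbitrary $\Gamma$-neighbor if $u$ names none.
> 4. *Grade.* Every worker considers each label $\lambda$ that it received from anyone in relay round $1$. Let $C$ be its vertex set, and let $Z_s\subseteq C$ be the members from which $\lambda$ arrived in all of rounds $1,\dots,s$. Cut the relay into $M$ windows of $n+2$ rounds. In each window, find rounds $s,s+1$ with $Z_s=Z_{s+1}$ and ask the question
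> $$P_0=Z_s,\qquad P_1=C\setminus Z_s .$$
> A copy's score for $\lambda$ is the number of windows in which it answers $1$.
>
> A copy's grade for a message is its largest score over all attempts and all labels carrying that message, or $0$ if there is no such label.

Rounds with $Z_s=Z_{s+1}$ exist in every window, because $Z_s$ can shrink at most $n$ times. Workers relay regardless of what their copies believe.

**Broadcasting.** The last layer treats the $N:=nk$ copies as the participants of a Dolev–Strong protocol. That protocol tolerates any number of bad participants, so nobody needs to identify the faithful copies.

> **Algorithm 3: One entry of the ledger, with sender $p$**
>
> In stage $0$, worker $p$ seals its input.
>
> In stage $r=1,\dots,N$, every worker $j$ seals the set of pairs $(c,v)$ such that its copy $c$ first accepted the value $v$ after stage $r-1$. The *endorsement* of $v$ by $c$ has, for each observing copy, the largest grade of a set containing $(c,v)$ in the seals issued by $j$ from stage $1$ onward.
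>
> After stage $r=0,\dots,N$, a live copy *accepts* $v$ if, according to its grades:
> - $v$ has grade at least $M-r$ in the seal of stage $0$, and
> - at least $r$ distinct copies endorse $v$ with grade at least $M-r$.
>
> At the end, a copy that accepted exactly one value records it. Otherwise it records $\bot$.

An epoch runs Algorithm 3 for all $n$ senders in parallel. Each worker processes its questions in a fixed order. Blacklists are kept across all seals and epochs.

### 4.2 Analysis of List Broadcast

The first lemma says that the adversary cannot exhaust the copies, however many questions it provokes.

**Lemma 1 (Guessing).** *If every question has a true answer, the guessing rule is well defined, and every honest worker always has a faithful copy. It never has more than $1+\lfloor|\mathcal B|/(n-2f)\rfloor$ classes.*

The second says that, among faithful copies, a seal behaves like a signature that loses at most one grade per transfer.

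**Lemma 2 (Sealing).** *Algorithm 2 runs in polynomial time. The questions of honest workers have true answers, determined by the execution so far, such that:*

*(a) if the issuer is honest, every faithful copy gives grade $M$ to the sealed message and grade $0$ to all others;*

*(b) for any issuer and any message, the grades of any two faithful copies differ by at most $1$.*

**Theorem 2 (Main result).** *For every $f<n/2$, the protocol above is a $k$-list broadcast with $k=1+\lfloor f/(n-2f)\rfloor$. It is deterministic. An epoch takes $O(k^2n^5)$ rounds, and its computation and communication are polynomial in $n$ and the input length. An honest worker never holds more than $1+\lfloor|\mathcal B|/(n-2f)\rfloor$ distinct ledgers.*

By the last sentence, training needs no extra gradients when fewer than $n-2f$ workers actually misbehave.

**Remark 1.** A $1$-list broadcast solves interactive consistency, which is impossible for $f\ge n/3$ [2]. Since $k\le2$ for $f<2n/5$, the list size in Theorem 2 is optimal throughout that range.

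**Corollary 1.** *Let $f<n/2$ and let $F$ be $\Delta$-accurate. Serverless robust D-GD is deterministic and uses at most $kT+k(2k+1)$ gradients per worker. In every execution, every honest worker obtains*
$$\|\nabla\mathcal L_{\mathcal H}(\hat\theta_i)\|^2\le50\Delta^2+\frac{4L(\mathcal L_{\mathcal H}(\theta_0)-\mathcal L^*)}{T}.$$
*Under Assumption 1, with $F=\mathrm{Krum}\circ\mathrm{NNM}$, the first term is $O\big(\frac{f}{n-2f}G^2\big)$. This is optimal up to an absolute constant for every $f<n/2$.*

**Remark 2.** For $f\ge n/3$, the worst-case error under Assumption 1 is of order at least $G^2$. Pooling all workers helps more under finer measures of heterogeneity. Spectral rules [20] replace the trace of the covariance of the honest gradients by its largest eigenvalue, which can be smaller by a factor of order $n$. Corollary 1 applies to them unchanged.

## 5 Extensions

### 5.1 Stochastic Gradients

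In robust distributed stochastic heavy ball (D-SHB) [1], workers reply with momenta of mini-batch gradients. Suppose that Assumption 1 holds, the gradient noise has bounded variance, and $F$ is $(f,\kappa)$-robust. With the parameters given there, Theorem 2 of [1] states that
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L_{\mathcal H}(\theta_t)\|^2\le36\kappa G^2+O(T^{-1/2}). \tag{2}$$

Run the training phase of Algorithm 1 on this method, so that each worker keeps one momentum per history. Afterwards, worker $i$ draws $\tau_i$ uniformly from $\{0,\dots,T-1\}$. It asks all workers for full gradients at the iterate $\theta_{\tau_i}$ of each of its live copies, and outputs the iterate with the smallest aggregate norm. Each worker answers at most $k$ requests per requester.

**Corollary 2.** *Under the conditions of (2), this method uses at most $kT$ mini-batch gradients and $nk$ full gradients per worker. Every honest worker obtains*
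$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta_i)\|^2\le80\kappa G^2+O(T^{-1/2}).$$

### 5.2 Three Rounds per Step

Algorithm 1 spends a whole epoch on each step. In long runs, one epoch can instead audit many steps at once.

**Proposition 2.** *If $\mathcal A$ is deterministic, the common candidate of Theorem 1(a) can be obtained in $3T+O(k^2n^7)$ rounds. Each honest worker computes at most $kT+O(k^3n^7)$ replies and ends with at most $k$ candidates.*

## 6 Conclusion and Future Work

Workers can learn together without knowing which history they share. A short list that contains the shared history is enough, and any honest majority can maintain one. The guarantees of server-based Byzantine ML therefore carry over to peer-to-peer systems up to $f<n/2$, with neither cryptography nor added randomness.

We leave open the best list size for $f\ge2n/5$. Our bound grows to $f+1$ when $n=2f+1$, and it is not always tight. For $n=5$ and $f=2$, two copies suffice: one trusts worker $1$, and the other follows a classical agreement among the remaining four. It is also open whether communication can be brought close to that of a server.

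---

# Supplementary Materials

**Organization of the Appendix.** Appendices A, B and C analyze the three layers of list broadcast. Appendix D treats the simulation, and Appendix E its extensions.

## A Proof of Lemma 1: Analysis of Guessing

Consider a class with blacklist $X$ and a question $(P_0,P_1)$. Write $X_b=X\cup P_b$. Since $P_0$ and $P_1$ are disjoint, $X_0\cap X_1=X$. Hence
$$|X_0|+|X_1|=|X|+|X_0\cup X_1|\ge|X|+n-f,$$
which rearranges to
$$w(X_0)+w(X_1)\le w(X). \tag{3}$$

**The rule is well defined.** We show by induction that each class has $w(X)\ge1$ and at least $\lfloor w(X)\rfloor$ copies. Initially $\lfloor w(\emptyset)\rfloor=k\ge1$. An answer $b$ is feasible exactly when $w(X_b)\ge1$.

If only $b$ is feasible, the invariant persists because $w(X_b)\le w(X)$. If both answers are feasible, (3) gives
$$\lfloor w(X_0)\rfloor+\lfloor w(X_1)\rfloor\le\lfloor w(X)\rfloor,$$
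so both new classes receive enough copies. In particular, every feasible answer is given by at least one copy.

**A faithful copy survives.** The faithful class has $X\subseteq\mathcal B$. For the true answer $b$, we have $X_b\subseteq\mathcal B$. Thus $b$ is feasible, and some copy of the class gives it.

**Number of classes.** By (3), the weights of all classes sum to at most $(n-f)/(n-2f)$. The faithful class has weight at least $(n-f-|\mathcal B|)/(n-2f)$, and every other class has weight at least $1$. So there are at most $|\mathcal B|/(n-2f)$ other classes. ∎

## B Proof of Lemma 2: Analysis of Sealing

### B.1 Supporting Lemmas

**Lemma 3.** *Given a graph on $[n]$ that contains a clique of size $n-f$, one can find a sturdy subgraph in polynomial time.*

*Proof.* Start with $C=[n]$. Using maximum flow, test whether the subgraph induced by $C$ can be disconnected by deleting a set $S$ of at most $f$ vertices. If it cannot, return it. Otherwise partition $C\setminus S$ into nonempty sets $U,V$ with no edge between them. Recurse on $U\cup S$ and $V\cup S$, discarding sets of size below $n-f$.

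A clique inside $C$ lies in one of the two children. Both children are smaller than $C$, so some branch returns within depth $n$. Moreover,
$$(|U\cup S|-f)+(|V\cup S|-f)=|C|+|S|-2f\le|C|-f .$$
Each retained set has $|C|-f\ge n-2f$. Hence each level of the recursion has at most $k$ retained sets. ∎

**Lemma 4.** *An honest issuer can always perform step 1. In at least one attempt, it receives its label from every vertex of $\Gamma$ in every relay round.*

*Proof.* We show that every deleted edge has a Byzantine endpoint. Let $s$ be the earliest round in which the issuer misses a message, and let $u$ be the member it selects. If $u$ is Byzantine, we are done.

Suppose $u$ is honest. It received the label from the issuer, so $s\ge2$, and it sent the label in round $s-1$. It therefore names a neighbor $u'$ from which it did not receive the label in round $s-1$. The issuer did receive the label from $u'$ in that round, so $u'$ is Byzantine.

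Thus $\mathcal H$ remains a clique of the trust graph, and Lemma 3 applies. Each attempt with a missed message deletes an edge, so there are at most $\binom n2<n^2$ such attempts. ∎

### B.2 Proof of Lemma 2

Fix an attempt and any label $\lambda=(m,\Gamma)$ with vertex set $C$. Since $|C|>f$ and $\Gamma$ is sturdy, the honest members $C\cap\mathcal H$ induce a nonempty connected subgraph.

Let $S_s$ be the set of honest members that send $\lambda$ in round $s$. These sets decrease with $s$. Define the *lifetime* $\ell$ of $\lambda$ as the number of rounds in which $S_s=C\cap\mathcal H$. It does not depend on any observer. Honest workers send to all, so every honest observer has
$$Z_s\cap\mathcal H=S_s .$$

**True answers.** Suppose an honest observer finds $Z_s=Z_{s+1}$. Then $S_s=S_{s+1}$. By the relay rule, all honest neighbors of a member of $S_{s+1}$ belong to $S_s$. So $S_s$ is closed under taking honest neighbors, and connectivity leaves two cases.

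- $S_s=\emptyset$. Then $s>\ell$ and $P_0=Z_s\subseteq\mathcal B$.
- $S_s=C\cap\mathcal H$. Then $s\le\ell$ and $P_1=C\setminus Z_s\subseteq\mathcal B$.

The sets $P_0,P_1$ partition $C$, and $|C|\ge n-f$. They therefore form a question, whose true answer we define to be $1$ if $s\le\ell$ and $0$ otherwise.

**Scores.** Let $a=\lfloor\ell/(n+2)\rfloor$. A faithful copy that grades $\lambda$ answers $1$ in windows $1,\dots,a$, and $0$ from window $a+2$ onward. Its score is $a$ or $a+1$. The score is $0$ if $\ell=0$, and $M$ if $\ell=M(n+2)$.

If an honest worker did not receive $\lambda$ in round $1$, then $\ell=0$. Omitting the label is then the same as giving it score $0$.

**Part (b).** For a message $m$, let $a(m)$ be the largest value of $a$ over all attempts and all labels carrying $m$. Every faithful copy gives $m$ the grade $a(m)$ or $a(m)+1$.

**Part (a).** By Lemma 4, some label carrying the sealed message has lifetime $M(n+2)$, so that message has grade $M$. Honest workers relay only labels received from the issuer. Labels carrying any other message thus have lifetime $0$, and that message has grade $0$.

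**Cost.** Sturdiness is testable by maximum flow, and a worker grades at most $n$ labels per attempt. With Lemma 3, the running time is polynomial. ∎

## C Proof of Theorem 2: Analysis of List Broadcast

By Lemma 2, every question of an honest worker has a true answer. So Lemma 1 applies throughout the execution. Fix an epoch and a sender, and consider the copies that are faithful at the end of this epoch. Every honest worker has one, and these copies were faithful at all earlier times.

**Honest sender.** All thresholds satisfy $M-r\ge M-N=1$. By Lemma 2(a), each faithful copy accepts the sender's input after stage $0$ and never accepts another value.

**Arbitrary sender.** Suppose a faithful copy $c$ first accepts $v$ after stage $r$. Its worker is honest and has not yet sealed the pair $(c,v)$. By Lemma 2(a), $c$ is not among the endorsers that it counted. Hence $r\le N-1$, and its worker seals $(c,v)$ in stage $r+1$.

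Consider any faithful copy after stage $r+1$. By Lemma 2(b), it gives grade at least $M-r-1$ to $v$ in the sender's seal, and to $r$ endorsements counted by $c$. By Lemma 2(a), it gives grade $M$ to the endorsement by $c$. It thus counts $r+1$ distinct endorsers and accepts $v$.

All faithful copies therefore accept the same set of values and record the same entry. By induction on epochs, they have the same ledger, which we take as $\Lambda_t$. It is determined by the execution so far, because the true answers are. This establishes Definition 2.

**Number of ledgers.** Copies in one class have the same grades, hence the same ledger. Lemma 1 bounds the number of classes.

**Cost.** There are $N+1$ stages, each with $n^2$ attempts of $M(n+2)+2$ rounds. This gives $O(k^2n^5)$ rounds. At a given worker, at most $n^3$ values have a positive grade in the sender's seal. An honest set of endorsements thus has at most $kn^3$ pairs, and larger sets count as oversized. All messages and local computations are therefore polynomial. ∎

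## D Proofs of Theorem 1 and Corollary 1

### D.1 Proof of Theorem 1

**Part (a).** The state of a copy's server is a function of its ledger. Consider the server defined by $\Lambda_{t-1}$, with query history $(q_1,\dots,q_t)$. Every honest worker $j$ has a copy with this ledger. It therefore computes exactly one reply for this history, starting from its state for the preceding history.

Its list appears unchanged in $\Lambda_t$, so step 4 hands this reply to the server. By induction, the servers defined by $\Lambda_1,\dots,\Lambda_T$ form an execution of $\mathcal A$ in which all honest workers follow the algorithm. Its output is a candidate of every honest worker.

The same holds in distribution when workers are randomized. The ledger $\Lambda_{t-1}$ is fixed before they draw the randomness of step $t$, and the Byzantine replies of step $t$ depend on no later draw. Randomness used for the other histories can be regarded as the adversary's own.

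**Part (b).** A worker receives at most $nk$ nominations, so in step 6 it computes at most $nk/(n-2f)$ gradients. This is at most $k(2k+1)$, since $f/(n-2f)<k$.

A candidate considered in step 7 by an honest worker was nominated by at least $n-2f$ honest workers. All honest workers therefore sent their gradient at it. Its aggregate is thus within $\Delta$ of the gradient of $\mathcal L_{\mathcal H}$ there.

The common candidate $\hat\theta$ is considered by every honest worker. Writing $R^{(i)}(\theta)$ for worker $i$'s aggregate at $\theta$, we get
$$\|\nabla\mathcal L_{\mathcal H}(\hat\theta_i)\|\le\|R^{(i)}(\hat\theta_i)\|+\Delta\le\|R^{(i)}(\hat\theta)\|+\Delta\le\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|+2\Delta .$$

Finally, each distinct output accounts for at least $n-2f$ of the at most $k(n-f)$ honest nominations. There are thus at most $k(n-f)/(n-2f)<k(k+1)$ distinct outputs. ∎

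### D.2 Proof of Corollary 1

Apply Theorems 1 and 2. In the simulated execution, write $g_t=\nabla\mathcal L_{\mathcal H}(\theta_{t-1})$, so that $\|R_t-g_t\|\le\Delta$. As in [1], smoothness gives
$$\mathcal L_{\mathcal H}(\theta_t)-\mathcal L_{\mathcal H}(\theta_{t-1})\le-\frac1L\langle g_t,R_t\rangle+\frac1{2L}\|R_t\|^2=\frac{\|R_t-g_t\|^2-\|g_t\|^2}{2L}.$$
Put $E=2L(\mathcal L_{\mathcal H}(\theta_0)-\mathcal L^*)/T$. Summing over $t$ yields $\min_t\|g_t\|\le\Delta+\sqrt E$.

The server picks the smallest $\|R_t\|$, which loses at most $2\Delta$. Selection loses at most another $2\Delta$. Hence
$$\|\nabla\mathcal L_{\mathcal H}(\hat\theta_i)\|^2\le(5\Delta+\sqrt E)^2\le50\Delta^2+2E .$$
The remaining claims follow from Proposition 1 with $\Delta^2=\kappa G^2$. ∎

## E Proofs for Section 5

### E.1 Proof of Corollary 2

By the proof of Theorem 1(a), the iterates defined by the common ledger are those of robust D-SHB with a trusted server. They satisfy (2), and $\tau_i$ is independent of them.

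Worker $i$ tests the common iterate $\theta_{\tau_i}$, and all honest workers answer all its requests. As in Theorem 1(b),
$$\|\nabla\mathcal L_{\mathcal H}(\hat\theta_i)\|^2\le2\|\nabla\mathcal L_{\mathcal H}(\theta_{\tau_i})\|^2+8\kappa G^2 .$$
Taking expectations and applying (2) gives the bound. ∎

### E.2 Proof of Proposition 2

We apply dispute control [17] on top of Theorem 2. Let $Q=O(k^2n^5)$ be the length of an epoch. We run $\lceil T/Q\rceil+\binom n2$ blocks of $3Q$ rounds.

**Checkpoints.** Each ledger determines a *checkpoint*, consisting of the replies of the completed steps and a graph of *disputes* on $[n]$. Both are initially empty. To *expel* a worker is to put it in dispute with all others and use default values for its later replies. Workers with more than $f$ disputes are expelled, repeatedly if necessary.

For any two remaining workers $j,i$, some worker $u$ is in dispute with neither, because $2f<n$. This $u$ may equal $i$ or $j$, and it is not expelled. Use the smallest such $u$ to fix a route $j\to u\to i$.

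**A block.** For each distinct checkpoint of its live copies, a worker runs one thread, whose messages are tagged with that checkpoint. In the first $2Q$ rounds, the thread performs the next $Q$ steps, or as many as remain. It sends its replies along the routes, forwards those of others, and feeds the replies it receives to a local instance of the server. The worker then inputs its threads' logs of sent and received messages to one epoch of list broadcast.

Each copy inspects the logs that the remaining workers tagged with its checkpoint.

- It expels a worker whose log is missing or breaks the routing rules by itself. This covers sending different replies on different routes and altering a forwarded message.
- It adds a dispute between two workers whose logs disagree about a message between them.
- If neither case occurs, it advances the checkpoint using the logged replies.

**Correctness.** On the common ledger, honest logs are present and truthful. So no dispute joins two honest workers, and no honest worker is expelled.

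Every block that fails to advance adds a dispute. Indeed, routes use only undisputed links, and a remaining worker has at least $n-f-1\ge1$ undisputed peers. Thus at most $\binom n2$ blocks fail.

In a block that advances, all honest workers received exactly the logged replies. By induction on its steps, their server instances coincide and their replies are those prescribed by $\mathcal A$. The common ledger therefore completes an execution of $\mathcal A$. Each worker takes as candidates the outputs of its live copies that completed $T$ steps.

The protocol takes $3T+O(n^2Q)$ rounds. Each worker runs at most $k$ threads, so it computes at most $kT+O(kn^2Q)$ replies. ∎
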